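# On the Exact Cost of Losing Dominance in Minimax Detection of Stationary Gaussian Signals with Sobolev Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian signal with uncertain power spectral density (PSD) is to be detected in white Gaussian noise from $N$ samples, at a fixed false alarm probability. Zhang and Poor showed that a dominance condition on the uncertainty set makes the genie-aided error exponent achievable. This paper determines what is lost when that condition fails. The sets considered consist of uniformly bounded PSDs that satisfy finitely many smooth integral constraints and lie in a Sobolev ball, of any order $s>0$, about a smooth and nondegenerate least detectable PSD. For these sets, the minimax miss probability exceeds the genie-aided one by the factor $\exp\{(K+o(1))N^{1/(2s+1)}\}$, where $K$ is given by an explicit water-filling formula. The constant is positive exactly when the dominance condition fails to second order at some frequency. In that case, for $s\le 1/2$, no detector attains the genie-aided $\sqrt N$ term.

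## I. Introduction

Consider testing
$$
\mathcal H_0:\ Y\sim\mathcal N(0,I_N)\qquad\text{against}\qquad \mathcal H_1:\ Y\sim\mathcal N\big(0,T(1+\phi)\big),\quad \phi\in\mathcal U .
$$
Here $T(g)$ is the $N\times N$ Toeplitz matrix with symbol $g$, and $\mathcal U$ is a set of signal PSDs. Fix $0<\alpha<1$. Let $\beta_N(\mathcal U)$ be the infimum, over randomized detectors with false alarm probability at most $\alpha$, of the worst miss probability over $\mathcal U$. If a genie reveals $\phi$, the worst miss probability becomes
$$
\beta_N^{\rm g}(\mathcal U)=\sup_{\phi\in\mathcal U}\beta_N(\{\phi\})\le\beta_N(\mathcal U).
$$

Write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. A known PSD has error exponent
$$
\Gamma(\phi)=\langle\gamma(\phi)\rangle,\qquad \gamma(x)=\tfrac12\Big[\log(1+x)-\frac{x}{1+x}\Big].
$$
Zhang and Poor [1] showed that the likelihood ratio test (LRT) matched to $\phi^*\in\mathcal U$ has exponent at least $\Gamma(\phi^*)$ throughout $\mathcal U$ under the *dominance condition*
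$$
\langle h(\cdot,\phi)\rangle\ge0\quad\text{for all }\phi\in\mathcal U,\qquad h(\omega,x)=\tfrac12\log\Big(1+\frac{\phi^*(\omega)[x-\phi^*(\omega)]}{[1+\phi^*(\omega)]^2}\Big).\tag{1}
$$
Burnashev [2], [3] extended the condition to general covariance matrices and means. He takes the worst case at each $N$, as we do.

These works concern the exponent. Finer expansions are known for simple hypotheses [4], for finitely many alternatives [5], and for Hoeffding's test and its relatives on finite alphabets [6]. We ask how close any detector can come to the genie when $\mathcal U$ is infinite-dimensional and (1) fails.

Let $e_0=1$ and $e_j=\sqrt2\cos j\omega$. For an even function $g$, put $g_j=\langle ge_j\rangle$ and $|g|_s^2=\sum_j j^{2s}g_j^2$. Given $s,R,M>0$, let
$$
\mathcal U=\big\{\phi\text{ even}:\ 0\le\phi\le M,\ \ |\phi-\phi^*|_s\le R,\ \ \langle c_i(\cdot,\phi)\rangle\ge0\text{ for }i=1,\dots,d\big\}.\tag{2}
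$$
We make two assumptions.

**(A1)** The functions $\phi^*(\omega)$ and $c_i(\omega,x)$, $0\le x\le M$, are $C^\infty$, and are even and $2\pi$-periodic in $\omega$. Moreover $0<\phi^*<M$, $c_i(\omega,\phi^*(\omega))=0$, and the functions $\chi_i=\partial_xc_i(\cdot,\phi^*)$ are linearly independent.

**(A2)** With $c=\sum_ic_i$, there is $b_0>0$ such that, for all $\omega$ and $0\le x\le M$,
$$
L(\omega,x):=\gamma(x)-\gamma(\phi^*(\omega))-c(\omega,x)\ge b_0[x-\phi^*(\omega)]^2 .
$$

Thus $L$ is a Lagrangian, with the multipliers absorbed into the $c_i$, which certifies that $\phi^*$ minimizes $\Gamma$ over $\mathcal U$. The set $\mathcal U$ need not be convex.

Define
$$
v(\omega)=\frac1{2[1+\phi^*(\omega)]^4},\qquad b(\omega)=\partial_x^2L(\omega,\phi^*(\omega)),\qquad \mu(\omega,t)=\frac{v(\omega)}{b(\omega)+t^{2s}} .
$$
Let $\psi(x)=\frac12(x-1-\log x)$ for $x>1$ and $\psi(x)=0$ otherwise, and set
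$$
J=\Big\langle\int_0^\infty\psi(\mu(\cdot,t))\,dt\Big\rangle,\qquad K=\Big(1+\frac1{2s}\Big)\big(sR^2J^{2s}\big)^{1/(2s+1)} .\tag{3}
$$
Finally, with $\Phi$ the standard normal distribution function, let
$$
B_N=N\Gamma(\phi^*)+\sqrt{NV}\,\Phi^{-1}(\alpha),\qquad V=\tfrac12\Big\langle\Big(\frac{\phi^*}{1+\phi^*}\Big)^2\Big\rangle .
$$

**Theorem 1.** *Let $\mathcal U$ be given by (2), and assume (A1) and (A2). For every $s>0$ and $0<\alpha<1$,*
$$
-\log\beta_N(\mathcal U)=B_N-(K+o(1))\,N^{1/(2s+1)},\tag{4}
$$
$$
-\log\beta_N^{\rm g}(\mathcal U)=B_N+o\big(N^{1/(2s+1)}\big).\tag{5}
$$
*Furthermore, $K>0$ if and only if*
$$
\partial_x^2c(\omega,\phi^*(\omega))>\partial_x^2h(\omega,\phi^*(\omega))\quad\text{for some }\omega.\tag{6}
$$

The functions $c$ and $h$ have the same value and slope at $x=\phi^*(\omega)$. Condition (6) therefore says that, at some frequency, the constraints are more permissive than (1) to second order. When (6) holds, the loss is larger than the $\sqrt N$ term for $s<1/2$, changes its coefficient for $s=1/2$, and is a polynomial third-order term for $s>1/2$.

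The exponent itself is retained even when (1) fails. In particular, the necessity of a condition of type (1) for retaining the exponent, asserted in [2, Thm. 1], does not hold for these sets.

*Two instances of the theorem.* Take $\phi^*\equiv\rho$ with $0<\rho<M\le1$, and a single constraint. Since $\gamma''>0$ on $[0,1)$, both assumptions hold below once the constraint is scaled to have slope $\gamma'(\rho)$ at $\rho$.

- Impose $\langle\log(\phi+\vartheta)\rangle\ge\log(\rho+\vartheta)$, where $\vartheta>0$. The value $\vartheta^*=(1+2\rho)/\rho$ gives the second example of [1], and it is an exact threshold. For $\vartheta\le\vartheta^*$, Section IV shows that $\log(\beta_N/\beta_N^{\rm g})=O(\log N)$. For $\vartheta>\vartheta^*$, we have $1-b/v=\rho^2(\vartheta-\vartheta^*)/(\rho+\vartheta)>0$. Hence $\log(\beta_N/\beta^{\rm g}_N)\sim KN^{1/(2s+1)}$ with $K>0$.

- Impose the power constraint $\langle\phi\rangle\ge\rho$, which is the low signal-to-noise approximation to (1) given in [1]. Then $b/v=1-\rho^2$, so $K>0$ however small $\rho$ is. For $s=1/2$,
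$$
\log\frac{\beta_N(\mathcal U)}{\beta_N^{\rm g}(\mathcal U)}\sim\frac{R\sqrt N}{\sqrt2\,(1+\rho)^2}\Big[(2-\rho^2)\log\frac1{1-\rho^2}-2\rho^2\Big]^{1/2}.
$$

The use of a Gaussian prior that nearly fills an ellipsoid is due to Pinsker [7]. Ermakov [8] found sharp constants for testing against alternatives that approach the null, where the error probabilities stay bounded away from zero. Related quantities for ellipsoids arise in universal coding [9]. In fixed dimension, a comparison of covariances decides whether a single distribution or a Gaussian mixture is least favorable for e-values [10]; the comparison of $v$ with $b$ is a form of that mechanism. The white noise equivalence of [11] does not yield (4), because it requires smoothness above $1/2$ and does not resolve exponentially small probabilities.

The proof runs as follows. Under $\mathcal H_0$, the log-likelihood ratio of $\phi^*+u$ to $\phi^*$ has variance about $N\langle vu^2\rangle$. On the constraint surface, its mean is about $-\frac N2\langle bu^2\rangle$. Where $v>b$, a mixture of small perturbations therefore imitates noise better than $\phi^*$ does, and the Sobolev ball has room for about $N^{1/(2s+1)}$ such perturbations. Section II makes this approximation uniform over $\mathcal U$. Section III converts likelihood bounds into error bounds and counts the useful directions. Section IV constructs a detector and a prior with matching performance.

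## II. Likelihood Ratios over a Sobolev Uncertainty Set

Probabilities and expectations are under $\mathcal H_0$ unless indicated otherwise. Put
$$
k=N^{1/(2s+1)},\qquad \eta=\sqrt{k/N},\qquad m=\lceil k\eta^{-1/4}\rceil .
$$
Then $\eta$, $k/m$, $m/N$ and $Nm^{-2s}/k$ all decay like powers of $N$. An event is *typical* if its probability is $1-O(\eta)$.

Constants $C$ and terms $o(\cdot)$ are uniform in $\phi\in\mathcal U$ and on the events named. The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean or operator norm. We write $f=1+\phi$, $f^*=1+\phi^*$ and $u=\phi-\phi^*$. With $p_\phi$ the density of $Y$ under the PSD $\phi$, let $\ell_\phi=\log(p_\phi/p_{\phi^*})(Y)$. By (A2),
$$
\Gamma(\phi)-\Gamma(\phi^*)=\langle L(\cdot,\phi)\rangle+\langle c(\cdot,\phi)\rangle\ge\langle L(\cdot,\phi)\rangle\ge b_0\|u\|^2 .\tag{7}
$$

We use three standard facts.

**(F1)** A centered Gaussian trigonometric polynomial of degree at most $N$, with pointwise variance at most $\sigma^2$, is bounded by $C\sigma\sqrt{\log N}$ outside an event of probability $N^{-2}$. This follows from Bernstein's derivative inequality and a union bound over $O(N)$ points.

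**(F2)** If $\xi$ is standard Gaussian and $A$ is symmetric with $\|A\|\le\frac12$, then
$$
\log\mathbf E\,e^{(\xi^TA\xi-\operatorname{tr}A)/2}\le\tfrac12\operatorname{tr}A^2 .
$$
Consequently, a quadratic form in $\xi$ of bounded norm and rank $O(k)$ is within $k^{3/4}$ of its mean, outside an event of probability $O(e^{-\sqrt k/C})$.

**(F3)** For $s>0$, composition with a smooth function maps bounded subsets of $H^s\cap L^\infty$ to bounded subsets of $H^s$ [12, Thm. 2.87]. Hence $|1/f|_s\le C$ on $\mathcal U$.

We also need a trace estimate of Laptev–Safarov type [13]. Write $\hat z(\omega)=\sum_{n=0}^{N-1}z_ne^{in\omega}$. Each eigenvalue of $T(f)$ equals $\langle f|\hat z|^2\rangle$ for its unit eigenvector $z$, and the weights $|\hat z|^2$ sum to $N$ over an orthonormal eigenbasis. Jensen's inequality gives
$$
\operatorname{tr}F(T(f))\le N\langle F(f)\rangle\qquad\text{for convex }F.\tag{8}
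$$
For $F\in C^2[1,1+M]$, apply (8) to $\pm F(x)+\frac12\|F''\|_\infty x^2$. Since $N\|f\|^2-\operatorname{tr}T(f)^2=\sum_j\min(j,N)f_j^2$, we obtain
$$
\big|\operatorname{tr}F(T(f))-N\langle F(f)\rangle\big|\le\tfrac12\|F''\|_\infty\sum_j\min(j,N)f_j^2 .\tag{9}
$$

The first lemma is a uniform version of Whittle's approximation. Define
$$
W(g)=\tfrac12\big(Y^TT(g)Y-N\langle g\rangle\big).
$$

**Lemma 1.** *On a typical event, $|W(g)|\le CN\log N\,\langle|g|\rangle$ for all $g$, and*
$$
\log\frac{p_\phi}{p_0}(Y)=-N\Gamma(\phi)+W(1-1/f)+o(k)\qquad\text{for all }\phi\in\mathcal U.
$$

*Proof:* By (F1), typically the polynomials formed from the first $n$ and from the last $n$ samples are bounded by $C\sqrt{n\log N}$, simultaneously for all $n\le N$. The case $n=N$ gives the bound on $W$.

By (9), $|\log\det T(f)-N\langle\log f\rangle|\le CN^{(1-2s)_+}$. For the quadratic term, completing the square gives
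$$
Y^T\big[T(1/f)-T(f)^{-1}\big]Y=\min_{z\in\mathbb C^N}\big\langle f\,|\hat z-\hat Y/f|^2\big\rangle .
$$
This lies between $0$ and $(1+M)\|P^\perp(\hat Y/f)\|^2$, where $P^\perp$ projects onto the Fourier indices outside $\{0,\dots,N-1\}$.

If $g$ is a trigonometric polynomial of degree at most $n\le N$, then $P^\perp(g\hat Y)$ involves only the first and last $n$ samples. Its norm is therefore at most $C\|g\|\sqrt{n\log N}$. With $n=N$, this bound holds for every $g$.

Split $1/f$ into a constant, dyadic Fourier blocks of degrees $2^l\le N$, and a tail. By (F3), the blocks have norms $O(2^{-ls})$ and the tail has norm $O(N^{-s})$. Summing gives
$$
\|P^\perp(\hat Y/f)\|^2\le CN^{(1-2s)_+}\log^3N .
$$
Both errors are $o(k)$, because $(1-2s)_+<1/(1+2s)$. $\square$

Next we replace the first $m$ normalized sample autocovariances,
$$
X_j=\sqrt{2/N}\,W(e_j),\qquad 0\le j<m,
$$
by Gaussian variables.

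**Lemma 2.** *On an enlarged probability space there is $Z\sim\mathcal N(0,I_m)$ with $\mathbf E\|X-Z\|^2\le9m^2/N$.*

*Proof:* We use the following result of Ledoux, Nourdin and Peccati [14, Prop. 3.1]. Suppose $X$ is centered and a matrix function $S$ satisfies $\mathbf E[X_iF(X)]=\sum_j\mathbf E[S_{ij}(X)\partial_jF(X)]$ for all smooth test functions $F$. Then the squared quadratic Wasserstein distance from $X$ to $\mathcal N(0,I_m)$ is at most $\sum_{i,j}\mathbf E(S_{ij}(X)-\delta_{ij})^2$.

Gaussian integration by parts in $Y$ shows that we may take
$$
S_{ij}(X)=\mathbf E\big[N^{-1}Y^TT(e_i)T(e_j)Y\,\big|\,X\big].
$$
The variable inside has mean $\delta_{ij}(1-j/N)$. Its variance is at most $8/N$, since $\|T(e_j)\|\le\sqrt2$. The sum is thus at most $8m^2/N+m^3/N^2\le 9m^2/N$. $\square$

We identify $x\in\mathbb R^m$ with the polynomial $\sum_{j<m}x_je_j$, and let $\Pi$ be the orthogonal projection onto these polynomials. By Markov's inequality and (F1), typically
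$$
\|X-Z\|^2\le k\sqrt\eta,\qquad \|Z\|_\infty\le C\sqrt{m\log N},\tag{10}
$$
where $\|Z\|_\infty$ is the supremum of the polynomial $Z$.

Call a family of random variables $r_\phi$ *negligible* if $\sup_\phi\log\mathbf E e^{p|r_\phi|}=o(k)$ for every fixed $p>0$. A sum of two negligible families is negligible. Put $a=\sqrt v$.

**Lemma 3.** *There is a negligible family $r_\phi$ such that, on a typical event, (10) holds and, for all $\phi\in\mathcal U$,*
$$
\ell_\phi=\sqrt N\langle Zau\rangle-N[\Gamma(\phi)-\Gamma(\phi^*)]+r_\phi+o\big(k+N\|u\|^2\big).\tag{11}
$$

*Proof:* By Lemma 1, it suffices to expand $W(g)$ for $g=1/f^*-1/f$. Pointwise, $|g|\le|u|$ and $g=\sqrt2\,au+O(u^2)$. Hence (10) gives
$$
W(\Pi g)=\sqrt{N/2}\,\langle Xg\rangle=\sqrt N\langle Zau\rangle+O\big(\eta^{1/4}\sqrt{Nk}\,\|u\|\big)+O\big(\sqrt{Nm\log N}\,\|u\|^2\big).
$$
Both errors are $o(k+N\|u\|^2)$.

By (F3), the remainder $g^\perp=g-\Pi g$ satisfies $\|g^\perp\|^2\le Cm^{-2s}$. Write $g^\perp=g'+g''$, where $g'=g^\perp\mathbf 1\{|g^\perp|\le1/\log N\}$. Then $\langle|g''|\rangle\le\|g^\perp\|^2\log N$, so Lemma 1 gives
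$$
|W(g'')|\le CNm^{-2s}\log^2N=o(k).
$$
Take $r_\phi=W(g')$. For fixed $p$ and large $N$ we have $\|pT(g')\|\le\frac12$. Then (F2) gives $\log\mathbf Ee^{\pm pr_\phi}\le\frac12p^2N\|g'\|^2=o(k)$. $\square$

## III. Asymptotics of the Thresholds and of the Local Gaussian Problem

The next lemma turns bounds on $\ell_\phi$ under $\mathcal H_0$ into bounds on the miss probability.

**Lemma 4.** *Let $\mathcal U'\subseteq\mathcal U$. Let $E$ be an event determined by $(Y,Z)$, of probability at least $1-\epsilon_N$, where $\epsilon_N\to0$.*

*(a) If $\mathbf E[e^{\ell_\phi}\mathbf 1_E]\le e^\Delta$ for all $\phi\in\mathcal U'$, then*
$$\log\beta_N(\mathcal U')\le-B_N+\Delta+O(\sqrt N\epsilon_N+\log N).$$

*(b) If a prior $\pi$ on $\mathcal U'$ satisfies $\int e^{\ell_\phi}d\pi\ge e^\Delta$ on $E$, then*
$$\log\beta_N(\mathcal U')\ge-B_N+\Delta-O(\sqrt N\epsilon_N+\log N).$$

*For typical $E$, the error terms are $O(\sqrt k)$.*

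*Proof:* Let $\lambda_i$ be the eigenvalues of $T(f^*)$. Then
$$
\ell_0=\log\frac{p_0}{p_{\phi^*}}(Y)=\tfrac12\sum_i\big[\log\lambda_i-(1-1/\lambda_i)\xi_i^2\big]
$$
with independent standard Gaussian $\xi_i$. By (9) and the smoothness of $\phi^*$, its mean is $N\Gamma(\phi^*)+O(1)$ and its variance is $NV+O(1)$. By the Berry–Esseen theorem, its $\alpha'$-quantile is
$$
\zeta(\alpha')=B_N+O\big(\sqrt N|\alpha'-\alpha|+1\big)
$$
for $\alpha'$ near $\alpha$.

For (a), the detector draws $Z$ from the conditional law given $Y$ that Lemma 2 provides. It accepts $\mathcal H_0$ when $E$ occurs and $\ell_0\ge\zeta:=\zeta(\alpha-\epsilon_N)$. Its false alarm probability is at most $\alpha$, and its miss probability is
$$
\mathbf E\big[e^{\ell_\phi-\ell_0}\mathbf 1_E\mathbf 1\{\ell_0\ge\zeta\}\big]\le e^{\Delta-\zeta}.
$$

For (b), put $\zeta=\zeta(\alpha+\epsilon_N+N^{-1/2})$. With probability at least $N^{-1/2}$, any admissible detector accepts $\mathcal H_0$ while $E$ occurs and $\ell_0\le\zeta$. Its $\pi$-averaged miss probability is therefore at least $N^{-1/2}e^{\Delta-\zeta}$. $\square$

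Fix $\tau>0$ and put $\kappa=\tau k$. For an even function $g$, let $[g]$ be the $m\times m$ matrix of $x\mapsto\Pi(gx)$. Define
$$
\Lambda=\operatorname{diag}\big((j/\kappa)^{2s}\big)_{0\le j<m},\qquad G=[a]\,([b]+\Lambda)^{-1}[a].
$$
The matrices $[a]$ and $[b]$ are uniformly positive definite. The eigenvectors of $G$ with eigenvalues above $1$ will be the directions worth mixing over. We count them by a moment argument of Kac–Murdock–Szegő type [15].

**Lemma 5.** *The matrix $G$ has bounded norm, and has $O(k)$ eigenvalues above any fixed positive level. Let $F$ be continuous and vanish on $(-\infty,\epsilon_0]$ for some $\epsilon_0>0$. Then*
$$
\kappa^{-1}\operatorname{tr}\big(\Omega F(G)\big)\longrightarrow\Big\langle w\int_0^\infty F(\mu(\cdot,t))\,dt\Big\rangle\tag{12}
$$
*both for $(\Omega,w)=(I,1)$ and for $(\Omega,w)=([a]^{-1}[b][a]^{-1},\,b/v)$.*

*Proof:* By the min-max principle, the $(j+1)$-st largest eigenvalue of $G$ is at most $\max v/(\min b+(j/\kappa)^{2s})$. This proves the first assertion.

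Let $\bar b=\max b$, $\delta(t)=1/(\bar b+t^{2s})$ and $D=\operatorname{diag}(\delta(j/\kappa))$. The Neumann series
$$
([b]+\Lambda)^{-1}=\sum_{n\ge0}D\big([\bar b-b]D\big)^n
$$
converges in norm, uniformly in $N$. So does the series for $[a]^{-1}$ in powers of $[\max a-a]$. Their scalar counterparts converge uniformly to $1/(b+t^{2s})$ and $1/a$.

Truncate these series. Then approximate $a$ and $b$ by cosine polynomials, and $\delta$ by a continuous function of compact support. For any $\epsilon>0$, this produces symmetric matrices $G',\Omega'$ within $\epsilon$ of $G,\Omega$ in norm. Their scalar counterparts $\mu',w'$ are uniformly within $\epsilon$ of $\mu,w$.

If $g$ is a cosine polynomial, $[g]$ is banded, and outside its first $O(1)$ rows it is Toeplitz with symbol $g$. The diagonal factors vary by $o(1)$ over any bounded range of indices. Hence, for $n\ge1$, the $j$-th diagonal entry of $\Omega'G'^n$ is $\langle w'\mu'(\cdot,j/\kappa)^n\rangle+o(1)$, apart from $O(1)$ initial indices. It vanishes for $j>C_\epsilon\kappa$. Since $m/\kappa\to\infty$, Riemann summation proves (12) for the primed objects and $F(x)=x^n$. As $G'$ has rank $O(\kappa)$, polynomial approximation extends this to every continuous $F$ with $F(0)=0$.

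For $\epsilon<\epsilon_0/2$, Weyl's inequality shows that $F(G)$ and $F(G')$ have rank at most $C\kappa$, with $C$ independent of $\epsilon$. Likewise, $F(\mu)$ and $F(\mu')$ vanish for $t>C$. Finally, polynomial approximation of $F$ shows that $\|F(G)-F(G')\|\to0$ as $\epsilon\to0$, uniformly in $N$. Letting $\epsilon\to0$ proves (12). $\square$

## IV. Proof of Theorem 1

Differentiation gives $\gamma''(\phi^*)-\partial_x^2h(\cdot,\phi^*)=v$, so that
$$
v-b=\partial_x^2(c-h)(\cdot,\phi^*).
$$
By continuity, $J>0$ exactly when $v>b$ somewhere. This proves the criterion (6).

### A. The genie-aided bound

Fix $\epsilon>0$ and $\phi\in\mathcal U$. To the event of Lemma 3, add the conditions $\langle Zau\rangle\le\|u\|\log N$ and $r_\phi\le\epsilon k$. The resulting event is typical, uniformly in $\phi$. On it, (7) and (11) give, for large $N$,
$$
\ell_\phi\le\sqrt N\|u\|\log N-\tfrac12b_0N\|u\|^2+\epsilon k+o(k)\le2\epsilon k .
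$$
Lemma 4(a) then yields $\log\beta_N(\{\phi\})\le-B_N+3\epsilon k$, uniformly in $\phi$. Lemma 4(b), with the point mass at $\phi^*$, yields $\log\beta_N(\{\phi^*\})\ge-B_N-O(\log N)$. This proves (5).

### B. A detector attaining (4)

Fix $\tau>0$ and $q>1$. We first associate with each $\phi\in\mathcal U$ a deterministic $x\in\mathbb R^m$ such that, on the event of Lemma 3,
$$
x^T\Lambda x\le R^2\tau^{-2s}k,\qquad \ell_\phi\le Z^T[a]x-\frac1{2q}x^T[b]x+r'_\phi+o(k),\tag{13}
$$
where $r'_\phi$ is negligible.

If $N\|u\|^2>m\log^2N$, then (10) gives $\sqrt N|\langle Zau\rangle|=o(N\|u\|^2)$. By (7) and (11), we may take $x=0$.

Otherwise, let $\tilde u$ be $u$ clipped to $[-\delta,\delta]$, where now $\delta=1/\log N$. We claim that $|\tilde u|_s\le R$.

- For $s\le1/2$, the quantity $|u|_s^2$ is a constant multiple of $\int_0^\infty\|u(\cdot+t)-u\|^2t^{-1-2s}dt$. Clipping cannot increase it.
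- For $s>1/2$, Cauchy–Schwarz gives $\|u\|_\infty\le C(\sqrt n\|u\|+n^{1/2-s})$ for every $n\ge1$. Taking $n=\lceil\sqrt{N/m}\rceil$ shows that $\tilde u=u$ for large $N$.

Since $|u-\tilde u|\le u^2/\delta$, (10) gives $\sqrt N|\langle Za(u-\tilde u)\rangle|=o(N\|u\|^2)$. Also, pointwise,
$$
L(\cdot,\phi)\ge(1-o(1))\tfrac12b\tilde u^2 .
$$
Where $|u|\le\sqrt\delta$, this follows from Taylor's formula. Elsewhere it follows from $L\ge b_0\delta$ and $\tilde u^2=\delta^2$. By (7), errors $o(N\|u\|^2)$ can be absorbed into $N\langle L(\cdot,\phi)\rangle$. Hence
$$
\ell_\phi\le\sqrt N\langle Za\tilde u\rangle-(1-o(1))\tfrac N2\langle b\tilde u^2\rangle+r_\phi+o(k).
$$

Write $\sqrt N\tilde u=x+x'$ with $x=\sqrt N\,\Pi\tilde u$. Then
$$
x^T\Lambda x\le NR^2\kappa^{-2s}=R^2\tau^{-2s}k,\qquad \|x'\|^2\le NR^2m^{-2s}=o(k).
$$
The variable $\langle Zax'\rangle$ is centered Gaussian with variance $o(k)$, so it is negligible. For each fixed $0<\epsilon<1$, we have $\langle b(x+x')^2\rangle\ge(1-\epsilon)x^T[b]x-o(k)$. Choosing $1-\epsilon>1/q$ proves (13).

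Now let $H$ be obtained from $q^2G$ by raising every eigenvalue below $1$ to $1$. Let $E$ be the event of Lemma 3 intersected with
$$
Z^T(H-I)Z\le\operatorname{tr}(H-I)+k^{3/4}.\tag{14}
$$
This event does not depend on $\phi$, and it is typical by (F2) and Lemma 5. For every $\theta\in\mathbb R^m$,
$$
\begin{aligned}
\mathbf E\big[e^{Z^T\theta}\mathbf 1_E\big]&\le e^{\frac12\operatorname{tr}(H-I)+o(k)}\,\mathbf E\,e^{Z^T\theta-\frac12Z^T(H-I)Z}\\
&=\exp\big\{\operatorname{tr}\psi(q^2G)+\tfrac12\theta^TH^{-1}\theta+o(k)\big\}.
\end{aligned}
$$
Take $\theta=q[a]x$. Since $H\succeq q^2G$, we have $\theta^TH^{-1}\theta\le x^T([b]+\Lambda)x$. Together with (13), this gives
$$
\log\mathbf E\big[e^{q(\ell_\phi-r'_\phi)}\mathbf 1_E\big]\le\operatorname{tr}\psi(q^2G)+\tfrac12R^2\tau^{-2s}k+o(k).
$$
By Hölder's inequality and the negligibility of $r'_\phi$, the same upper bound holds for $\log\mathbf E[e^{\ell_\phi}\mathbf 1_E]$. Apply Lemmas 4(a) and 5, and then let $q\downarrow1$:
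$$
\limsup_{N\to\infty}\frac{\log\beta_N(\mathcal U)+B_N}{k}\le\tau J+\tfrac12R^2\tau^{-2s}.
$$
The infimum of the right side over $\tau>0$ is $K$. If $J>0$, it is attained at $\tau_0=(sR^2/J)^{1/(2s+1)}$. If $J=0$, this bound and (5) already prove (4).

### C. A lower bound for every detector

Assume $J>0$, and fix $0<\tau<\tau_0$. Let $H$ now be obtained from $G$ by raising every eigenvalue below $1$ to $1$. Define
$$
\nu=\mathcal N\big(0,H(H-I)\big),\qquad Q(\theta)=Z^T\theta-\tfrac12\theta^TH^{-1}\theta .
$$
The measure $\nu$ is supported on a subspace of dimension $O(k)$, on which $H=G$. Integration in an eigenbasis gives
$$
\int e^Qd\nu=(\det H)^{-1/2}e^{\frac12Z^T(H-I)Z}=e^{\kappa J+o(k)}.\tag{15}
$$
The second equality holds on a typical event, by (F2) and Lemma 5.

The probability measure $\nu_Z$ proportional to $e^Qd\nu$ is $\mathcal N((H-I)Z,\,H-I)$. Since $(H-I)^2+(H-I)=H(H-I)$, averaging over $Z$ returns the prior:
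$$
\mathbf E\,\nu_Z=\nu .\tag{16}
$$
This identity lets us discard atypical values of $\theta$ without affecting (15).

*Construction of the PSDs.* Put $x=[a]^{-1}\theta$. On the support of $\nu$,
$$
\theta^TH^{-1}\theta=x^T[b]x+x^T\Lambda x .\tag{17}
$$
Apply Lemma 5 with $F(y)=(y-1)_+$ and with $F(y)=y(y-1)_+$. This gives
$$
\frac1\kappa\int x^T\Lambda x\,d\nu\longrightarrow\Big\langle\int_0^\infty(\mu-1)_+\Big(1-\frac{b\mu}{v}\Big)dt\Big\rangle=\frac Js .
$$
The last equality is an integration by parts, using
$$
-t\,\partial_t\psi(\mu)=s(\mu-1)_+\frac{t^{2s}}{b+t^{2s}}=s(\mu-1)_+\Big(1-\frac{b\mu}{v}\Big).
$$

Under $\nu$, the covariance of $x$ has bounded norm and rank $O(k)$. By (17), $x^T\Lambda x$ is a quadratic form of bounded norm and rank $O(k)$ in a standard Gaussian vector. By (F1) and (F2), there is thus a set $\Theta$ in the support of $\nu$, with $\nu(\Theta)=1-O(N^{-2})$, on which
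$$
\|x\|^2\le Ck,\qquad x^T\Lambda x=\frac{\kappa J}s+o(k),\qquad\|x\|_\infty\le C\sqrt{m\log N},\qquad\max_i|\langle\chi_ix\rangle|\le\log N .
$$

For $\theta\in\Theta$ and $z\in\mathbb R^d$ with $\|z\|\le\sqrt k$, set
$$
u=N^{-1/2}\Big(x+\sum_iz_i\chi_i\Big),\qquad\Psi_i(z)=\sqrt N\,\langle c_i(\cdot,\phi^*+u)\rangle .
$$
Then $\|u\|_\infty=o(1)$, and Taylor's formula gives $\Psi(0)=O(\log N+k/\sqrt N)=o(\sqrt k)$. The Jacobian of $\Psi$ is $A+o(1)$, where $A=(\langle\chi_i\chi_j\rangle)$ is invertible by (A1). Hence $z\mapsto z-A^{-1}\Psi(z)$ is a contraction of the ball $\|z\|\le\sqrt k$. Its fixed point is continuous in $\theta$ and has norm $o(\sqrt k)$.

Let $\phi_\theta=\phi^*+u$ with this choice of $z$. It satisfies every integral constraint with equality. For large $N$ we also have $0\le\phi_\theta\le M$ and
$$
|u|_s^2=\frac{\kappa^{2s}}{N}x^T\Lambda x+o(1)=\frac{\tau^{2s+1}J}{s}+o(1)<R^2 .
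$$
Thus $\phi_\theta\in\mathcal U$.

*Evaluation of the mixture.* Since the constraints are active,
$$
N[\Gamma(\phi_\theta)-\Gamma(\phi^*)]=N\langle L(\cdot,\phi_\theta)\rangle=\tfrac12x^T[b]x+o(k).
$$
Typically $\max_i|\langle Za\chi_i\rangle|\le\log N$, and then $\sqrt N\langle Zau\rangle=Z^T\theta+o(k)$. As $N\|u\|^2=O(k)$, Lemma 3 and (17) give, on a typical event,
$$
\ell_{\phi_\theta}=Q(\theta)+\frac{\kappa J}{2s}+r_{\phi_\theta}+o(k)\qquad\text{for all }\theta\in\Theta.\tag{18}
$$

By (16) and Markov's inequality, typically $\nu_Z(\Theta)\ge\frac12$. So (15) remains valid with the integral restricted to $\Theta$.

It remains to remove $r_{\phi_\theta}$. The projection of $Z$ onto the support of $\nu$ typically has squared norm $O(k)$. Then $Q\le C_1k$ on $\Theta$ for some constant $C_1$. Fix $\epsilon>0$, and let $\Theta'=\{\theta\in\Theta:|r_{\phi_\theta}|>\epsilon k\}$. Negligibility gives
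$$
\mathbf E\,\nu(\Theta')\le e^{-p\epsilon k+o(k)}\qquad\text{for every fixed }p.
$$
Taking $p=(C_1+2)/\epsilon$, we find that typically $\nu(\Theta')\le e^{-C_1k}$, and therefore $\int_{\Theta'}e^Qd\nu\le1$. Since $J>0$, this does not affect (15).

Let $\pi$ be the law of $\phi_\theta$ when $\theta$ is drawn from $\nu$ conditioned on $\Theta$. Using (18) on $\Theta\setminus\Theta'$, we obtain on a typical event
$$
\log\int e^{\ell_\phi}d\pi\ge\Big(1+\frac1{2s}\Big)\tau Jk-\epsilon k-o(k).
$$
Apply Lemma 4(b), and let $\epsilon\downarrow0$ and $\tau\uparrow\tau_0$. This gives
$$
\liminf_{N\to\infty}\frac{\log\beta_N(\mathcal U)+B_N}{k}\ge\Big(1+\frac1{2s}\Big)\tau_0J=K,
$$
and Theorem 1 is proved. $\square$

### D. The dominated case of the first example

Let $\vartheta\le\vartheta^*$. Then $\log(x+\vartheta^*)$ is an increasing convex function of $\log(x+\vartheta)$. By Jensen's inequality, every $\phi\in\mathcal U$ satisfies $\langle\log(\phi+\vartheta^*)\rangle\ge\log(\rho+\vartheta^*)$, which is (1). Since $\phi^*$ is constant, a Gaussian integral and (8) give
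$$
\mathbf E\,e^{\ell_\phi}=\big[\det T(e^{2h(\cdot,\phi)})\big]^{-1/2}\le e^{-N\langle h(\cdot,\phi)\rangle}\le1 .
$$
Lemma 4 with $\epsilon_N=0$ now shows that $-\log\beta_N(\mathcal U)$ and $-\log\beta_N^{\rm g}(\mathcal U)$ both equal $B_N+O(\log N)$.

## V. Concluding Remarks

For the sets (2) under (A1) and (A2), the curvature of the dominance function of [1] marks the exact boundary at which a loss of order $N^{1/(2s+1)}$ appears, and (3) gives the size of that loss. The lower bound comes from a mixture of small, rapidly oscillating perturbations of $\phi^*$. The matching detector supplements the LRT for $\phi^*$ with uniform bounds on the data and with the quadratic check (14), applied to a Gaussian approximation of the sample autocovariances.

That detector depends on the coupling of Lemma 2, and we have not shown that it can be implemented efficiently. The theorem also does not cover sets with several least detectable PSDs, or cases in which $\phi^*$ touches $0$ or $M$.
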